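# A Short Proof of the Null Limit of Randomly Projected Energy Statistics Based on Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Huo showed that, under the null hypothesis and for given projection directions, the Randomly Projected Energy Statistic (RPES) converges to a weighted sum of centered chi-squared variables. The usual proofs of such limits expand the statistic in an infinite series, apply the multivariate central limit theorem to finitely many terms, and control the rest uniformly in the sample size. We give a proof that neither expands nor truncates the statistic. Up to a bias term, RPES is the conditional variance of a difference of two sample means of a Brownian function. Computing the characteristic function of this one real variable in two ways yields the limit. The proof needs only first moments and allows any ratio of sample sizes.

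## 1 Introduction

The two-sample problem asks whether two data sets come from the same source. One observes independent samples

$$X_1,\dots,X_n\overset{i.i.d.}{\sim}F\quad\text{and}\quad Y_1,\dots,Y_m\overset{i.i.d.}{\sim}G$$

in $\mathbb R^p$ and tests $\mathcal H_0:F=G$ against $\mathcal H_1:F\ne G$. Huang and Huo [5] average the univariate energy statistics of $K$ random projections of the data. Their main theorem, [5, Theorem 4.12], identifies the limit of this average under $\mathcal H_0$.

Several routes to limits of this kind are known. [5] combine a Hoeffding decomposition with a Mercer expansion and pass to the limit term by term. [15, Section 5.5.2] justifies such a passage for degenerate U-statistics by truncating the expansion; [7, Appendix A] is a recent account. [4, Theorem 12] treat the two-sample kernel statistic in this way, and [14] connect it with energy statistics. The simplest route we know is that of [3], who replace U-statistic theory by random functionals on a Hilbert space.

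These routes share one step. They obtain the joint normal limit of finitely many coordinates, and must then exchange the limit in the sample size with the limit in the number of coordinates. In [3, Theorem 1] this takes a uniform tail condition and the approximation theorem [1, Theorem 3.2]. Quoting the central limit theorem in Hilbert space moves the same work into the citation.

Our proof does without this step. We build a Gaussian random function $W$, independent of the data, and let $D$ be the normalized difference between its means over the two samples. Given the data, $D$ is exactly normal, and its variance $T$ is the rescaled RPES plus a bias term. Given $W$, it is a sum of independent real variables with total variance $\int W^2dF$. Hence

$$\mathbb E\big[e^{-t^2T/2}\big]=\mathbb E\big[e^{\mathrm itD}\big]\longrightarrow\mathbb E\Big[e^{-\frac{t^2}{2}\int W^2dF}\Big],$$

so $T$ converges in distribution to $\int W^2dF$. Eigenvalues enter only afterwards, when Parseval's identity gives the law of this integral.

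The ingredients are classical. [16] and [11, Section 3] represent distances through Brownian motion. [9, Proposition 6.1] record that a squared kernel discrepancy is the variance of a difference of means of a Gaussian process. Writing the exponential of a quadratic form as a Gaussian average is the Hubbard–Stratonovich transformation [6]. Such averaging is also familiar from tightness criteria and normal approximation in Hilbert space; see [13, 17]. The law of $\int W^2dF$ is found by the Karhunen–Loève, or Kac–Siegert, argument [8]. Our contribution is to combine these into a direct proof of the limit theorem.

Section 2 recalls the statistic and lists the standard facts we use. Section 3 constructs $W$, and Section 4 derives the limit. Sections 5 and 6 contain a discussion and a summary. Proofs not given in the text are in Appendix A.

We write $N=n+m$, with $n,m\ge2$, and $C_p=\sqrt\pi\,\Gamma((p+1)/2)/\Gamma(p/2)$. The Euclidean norm is $|\cdot|$. The inner product and norm of the real space $L^2(F)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. From now on $\mathcal H_0$ holds, and $X,X'$ are independent with law $F$.

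## 2 Review of Randomly Projected Energy Statistics

Fix unit vectors $u_1,\dots,u_K\in\mathbb R^p$. If they are drawn at random, independently of the data, all statements are conditional on them. We assume throughout that

$$\mathbb E|u_k^TX|<\infty,\qquad k=1,\dots,K.\tag{2.1}$$

This is exactly what is needed for the kernel in [5, Theorem 4.12] to be defined. Put

$$\rho(x)=\frac{C_p}{K}\sum_{k=1}^K|u_k^Tx|,\qquad a(x)=\mathbb E[\rho(x-X)],\qquad\tau=\mathbb E[\rho(X-X')].$$

**Definition 2.1.** *[5, Section 3.2 and Lemma 4.11] The RPES is*

$$\overline{\mathcal E}_{n,m}=\frac2{nm}\sum_{i=1}^n\sum_{j=1}^m\rho(X_i-Y_j)-R_X-R_Y,$$

*where*

$$R_X=\frac1{n(n-1)}\sum_{i,j=1}^n\rho(X_i-X_j),\qquad R_Y=\frac1{m(m-1)}\sum_{i,j=1}^m\rho(Y_i-Y_j).$$

*Its centered kernel is*

$$\overline{\mathbf k}(x,y)=a(x)+a(y)-\rho(x-y)-\tau.$$

Since $\mathbb E[a(X)]=\tau$ and $\rho(0)=0$, we have

$$\mathbb E[\overline{\mathbf k}(X,X)]=\tau,\qquad\mathbb E[\overline{\mathbf k}(X,X')]=0.\tag{2.2}$$

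**Definition 2.2** (Distance Covariance)**.** *Let $(\xi,\zeta)$ be a pair of integrable real variables and $(\xi',\zeta')$ an independent copy. Put*

$$\kappa_\xi(s,t)=\mathbb E|s-\xi|+\mathbb E|t-\xi|-|s-t|-\mathbb E|\xi-\xi'|,$$

*and define $\kappa_\zeta$ likewise. Then $DC(\xi,\zeta)=\mathbb E[\kappa_\xi(\xi,\xi')\,\kappa_\zeta(\zeta,\zeta')]$.*

This is the form used in [5, Appendix B.6]. For its agreement with the definition by characteristic functions, see the paragraph after [11, Proposition 3.7].

We use no result of [5]. Besides basic tools (Brownian motion, Fubini's theorem, bounded convergence, the law of large numbers and Slutsky's lemma), we need three textbook facts.

- **(F1)** [2, Section XV.4] If a real variable $\xi$ has mean $0$ and finite variance $\sigma^2$, then $\mathbb E[e^{\mathrm is\xi}]=\exp(-\sigma^2s^2/2+o(s^2))$ as $s\to0$.
- **(F2)** [2, Section XIII.1] If $Q_j,Q$ take values in $[0,\infty)$ and $\mathbb E[e^{-sQ_j}]\to\mathbb E[e^{-sQ}]$ for every $s>0$, then $Q_j\xrightarrow{D}Q$.
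- **(F3)** [12, Sections VI.5–VI.6] If $h\in L^2(F\otimes F)$ is real and symmetric, then $L^2(F)$ has a finite or countable orthonormal basis of eigenfunctions of $f\mapsto\int h(\cdot,y)f(y)\,dF(y)$. The squared eigenvalues sum to $\mathbb E[h(X,X')^2]$.

The eigenvalues in (F3), counted with multiplicity, are called the eigenvalues of $h$.

## 3 A Brownian Representation of RPES

We first construct a random function with covariance $\overline{\mathbf k}$, and then evaluate it at the observations.

### 3.1 The Random Function

Let $B_1,\dots,B_K$ be independent two-sided standard Brownian motions, independent of the data. Each has continuous paths and covariance $\frac12(|s|+|t|-|s-t|)$. Define

$$B(x)=\sqrt{\frac{2C_p}{K}}\sum_{k=1}^KB_k(u_k^Tx),\qquad W(x)=B(x)-\int B\,dF.$$

Then $B$ is a centered Gaussian process with

$$\mathbb E[B(x)B(y)]=\rho(x)+\rho(y)-\rho(x-y).\tag{3.1}$$

**Lemma 3.1.** *Almost surely, $W$ is well defined, lies in $L^2(F)$ and satisfies $\int W\,dF=0$. Moreover,*

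$$\mathbb E[W(x)W(y)]=\overline{\mathbf k}(x,y),\qquad\mathbb E\|W\|^2=\tau,$$

*and the variables $\langle W,f\rangle$, $f\in L^2(F)$, are centered and jointly Gaussian.*

The proof is in Appendix A.1.

### 3.2 RPES as a Conditional Variance

Define

$$D_{n,m}=\sqrt{\frac{nm}{N}}\Bigg(\frac1n\sum_{i=1}^nW(X_i)-\frac1m\sum_{j=1}^mW(Y_j)\Bigg).$$

**Lemma 3.2.** *Given the data, $D_{n,m}$ is normal with mean zero and variance*

$$T_{n,m}=\frac{nm}{N}\,\overline{\mathcal E}_{n,m}+\frac mNR_X+\frac nNR_Y.\tag{3.2}$$

*In particular $T_{n,m}\ge0$. As $n,m\to\infty$, the term $\frac mNR_X+\frac nNR_Y$ tends to $\tau$ in probability.*

The proof is in Appendix A.2.

## 4 Theoretical Properties

### 4.1 Convergence of the Conditional Variance

The next proposition replaces the truncation argument.

**Proposition 4.1.** *As $n,m\to\infty$, we have $T_{n,m}\xrightarrow{D}\|W\|^2$.*

*Proof.* Write $D_{n,m}=\alpha\sum_iW(X_i)-\beta\sum_jW(Y_j)$, where $\alpha=\sqrt{m/(nN)}$ and $\beta=\sqrt{n/(mN)}$. Then $\alpha,\beta\to0$ and $n\alpha^2+m\beta^2=1$. Let $\psi_W(s)=\int e^{\mathrm isW(x)}dF(x)$, and fix $t\in\mathbb R$. Conditioning on the data (Lemma 3.2) gives the first equality below, and conditioning on the Brownian motions gives the second:

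$$\mathbb E\big[e^{-t^2T_{n,m}/2}\big]=\mathbb E\big[e^{\mathrm itD_{n,m}}\big]=\mathbb E\big[\psi_W(t\alpha)^n\,\psi_W(-t\beta)^m\big].\tag{4.1}$$

By Lemma 3.1, for almost every path, $\psi_W$ is the characteristic function of a real variable with mean $0$ and variance $\|W\|^2<\infty$. For each such path, (F1) gives

$$\psi_W(t\alpha)^n\psi_W(-t\beta)^m=\exp\Big(-\tfrac{t^2}2\|W\|^2+n\,o(\alpha^2)+m\,o(\beta^2)\Big)\longrightarrow e^{-t^2\|W\|^2/2}.$$

The left side has modulus at most $1$. By bounded convergence, (4.1) tends to $\mathbb E[e^{-t^2\|W\|^2/2}]$. Now apply (F2) with $s=t^2/2$. □

### 4.2 Asymptotic Distribution of RPES

It remains to identify the law of $\|W\|^2$, which does not involve the samples.

**Lemma 4.2.** *The kernel $\overline{\mathbf k}$ lies in $L^2(F\otimes F)$, and its eigenvalues $\overline\lambda_l$ are nonnegative. If $Z_1,Z_2,\dots$ are independent standard normal variables, then $\|W\|^2$ has the law of $\sum_l\overline\lambda_lZ_l^2$. Furthermore,*

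$$\sum_l\overline\lambda_l=\tau=\frac{C_p}K\sum_{k=1}^K\mathbb E|u_k^T(X-X')|,\qquad\sum_l\overline\lambda_l^2=\frac{C_p^2}{K^2}\sum_{k,k'=1}^KDC(u_k^TX,u_{k'}^TX).\tag{4.2}$$

The proof is in Appendix A.3. We can now state the main result, which contains [5, Theorem 4.12].

**Theorem 4.3.** *Suppose that $F=G$, that $u_1,\dots,u_K$ are given, and that (2.1) holds. Then the eigenvalues $\overline\lambda_l$ of $\overline{\mathbf k}$ are nonnegative and satisfy (4.2). As $n,m\to\infty$,*

$$\frac{nm}N\,\overline{\mathcal E}_{n,m}\xrightarrow{D}\sum_l\overline\lambda_l(Z_l^2-1),$$

*where the $Z_l$ are independent standard normal variables. In particular, if $n/N\to\eta\in(0,1)$, then*

$$N\overline{\mathcal E}_{n,m}\xrightarrow{D}\sum_l\frac{\overline\lambda_l}{\eta(1-\eta)}(Z_l^2-1)=\frac1{\eta(1-\eta)}\Big(\sum_l\overline\lambda_lZ_l^2-\sum_l\overline\lambda_l\Big).$$

*Proof.* By Lemma 3.2, Proposition 4.1 and Slutsky's lemma, $\frac{nm}N\overline{\mathcal E}_{n,m}\xrightarrow{D}\|W\|^2-\tau$. By Lemma 4.2, this limit has the law of $\sum_l\overline\lambda_lZ_l^2-\sum_l\overline\lambda_l$, and both series are finite almost surely. For the last assertion, multiply by $N^2/(nm)\to1/(\eta(1-\eta))$. □

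## 5 Discussion

Compared with [5], the proof drops the Hoeffding decomposition, its remainder and Mercer's theorem. It also drops the second moment assumed in [5, Lemma B.2]. Compared with the Hilbert space route, it drops the multivariate central limit theorem, the uniform tail bound and the exchange of limits. No uniformity is needed, because the integrand in (4.1) is bounded by $1$ however slowly it converges on a given path.

The older methods reach further in other directions. U-statistic theory covers indefinite kernels, while we need $\overline{\mathbf k}$ to be a covariance. The Hilbert space central limit theorem also works under (2.1), and it gives convergence of the embedded empirical process, not only of its norm. Theorem 4.3 requires neither extension.

Our argument also covers the unprojected statistic. Take $\rho(x)=|x|$, and let $B$ be $\sqrt2$ times Lévy's Brownian motion on $\mathbb R^p$ [10], so that $B$ is a continuous centered Gaussian process satisfying (3.1). The same proofs give [5, Theorem 4.7] under $\mathbb E|X|<\infty$. The two sums in (4.2) become $\mathbb E|X-X'|$ and $\mathbb E[\overline{\mathbf k}(X,X')^2]$, the latter being the distance covariance of $X$ with itself.

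Finally, the normalization matters for calibration. The quantity that converges to $\sum_l\overline\lambda_lZ_l^2$ is $\frac{nm}N\overline{\mathcal E}_{n,m}+\tau$. The Gamma rule of [5, Section 3.3] should therefore use the factor $nm/N$ where $n+m$ is printed.

## 6 Conclusion

We have proved the null limit theorem for RPES, with both eigenvalue identities, whenever its kernel is defined. The convergence follows from identity (4.1), a second-order Taylor expansion and bounded convergence.

## A Proofs

### A.1 Proof of Lemma 3.1

*Proof.* The process $B$ has continuous paths, so it is jointly measurable. By (3.1) and (2.1), $\mathbb E\|B\|^2=2r<\infty$, where $r=\mathbb E[\rho(X)]$. Thus $B\in L^2(F)$ almost surely, which proves the first sentence of the lemma. With the Cauchy–Schwarz inequality, this bound also justifies each use of Fubini's theorem below.

Put $M=\int B\,dF$. Integrating (3.1) gives

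$$\mathbb E[B(x)M]=\rho(x)+r-a(x),\qquad\mathbb E[M^2]=2r-\tau.$$

Therefore

$$\mathbb E[(B(x)-M)(B(y)-M)]=a(x)+a(y)-\rho(x-y)-\tau=\overline{\mathbf k}(x,y),$$

and $\mathbb E\|W\|^2=\tau$ follows from (2.2).

Let $\mathcal G$ be the closed linear span of the variables $B(x)$ in $L^2(\mathbb P)$. Its elements are centered and jointly Gaussian. For $g\in L^2(F)$, the variable $\langle B,g\rangle$ is square integrable, and every $V\perp\mathcal G$ satisfies

$$\mathbb E[V\langle B,g\rangle]=\int\mathbb E[VB(x)]\,g(x)\,dF(x)=0.$$

Hence $\langle B,g\rangle\in\mathcal G$. In particular, $\langle W,f\rangle=\langle B,f-\int f\,dF\rangle\in\mathcal G$. □

### A.2 Proof of Lemma 3.2

*Proof.* Take fixed points $z_i$ and weights $c_i$ with $\sum_ic_i=0$. Then $\sum_ic_iW(z_i)=\sum_ic_iB(z_i)$ is centered normal, and by (3.1) its variance is $-\sum_{i,j}c_ic_j\rho(z_i-z_j)$. With weight $1/n$ at each $X_i$ and $-1/m$ at each $Y_j$, this variance is

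$$\frac2{nm}\sum_{i,j}\rho(X_i-Y_j)-\frac{n-1}nR_X-\frac{m-1}mR_Y=\overline{\mathcal E}_{n,m}+\frac{R_X}n+\frac{R_Y}m.$$

Multiplying by $nm/N$ gives (3.2).

Next, average the identity $\rho(x-y)=\frac12\overline{\mathbf k}(x,x)+\frac12\overline{\mathbf k}(y,y)-\overline{\mathbf k}(x,y)$ over all $n^2$ pairs $(X_i,X_j)$:

$$\frac{n-1}nR_X=\frac1n\sum_{i=1}^n\overline{\mathbf k}(X_i,X_i)-\frac1{n^2}\sum_{i,j=1}^n\overline{\mathbf k}(X_i,X_j).$$

The first average tends to $\tau$ by (2.2) and the law of large numbers. The second is nonnegative, because $\overline{\mathbf k}$ is a covariance, and has mean $\tau/n$ by (2.2). So $R_X\to\tau$ in probability. The same holds for $R_Y$, and hence for the convex combination $\frac mNR_X+\frac nNR_Y$. □

### A.3 Proof of Lemma 4.2

*Proof.* Since $\overline{\mathbf k}$ is a covariance, $\overline{\mathbf k}(x,y)^2\le\overline{\mathbf k}(x,x)\,\overline{\mathbf k}(y,y)$. By (2.2),

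$$\mathbb E[\overline{\mathbf k}(X,X')^2]\le\tau^2<\infty.\tag{A.1}$$

Let $(\phi_l)$ be an orthonormal basis of eigenfunctions given by (F3), including those with eigenvalue zero, and put $\xi_l=\langle W,\phi_l\rangle$. By Lemma 3.1 and Fubini's theorem, the $\xi_l$ are centered and jointly Gaussian, with

$$\mathbb E[\xi_l\xi_j]=\iint\phi_l(x)\,\overline{\mathbf k}(x,y)\,\phi_j(y)\,dF(x)\,dF(y)=\overline\lambda_l\delta_{lj}.$$

Thus $\overline\lambda_l\ge0$, and the $\xi_l$ are independent with laws $\mathcal N(0,\overline\lambda_l)$. Parseval's identity gives $\|W\|^2=\sum_l\xi_l^2$, which has the law of $\sum_l\overline\lambda_lZ_l^2$. Taking expectations gives $\sum_l\overline\lambda_l=\tau$.

By (F3), $\sum_l\overline\lambda_l^2=\mathbb E[\overline{\mathbf k}(X,X')^2]$. By Definitions 2.1 and 2.2,

$$\overline{\mathbf k}(X,X')=\frac{C_p}K\sum_{k=1}^K\kappa_{u_k^TX}(u_k^TX,u_k^TX').$$

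Each summand is square integrable, by (A.1) applied to the single direction $u_k$. Expanding the square and taking expectations gives the second identity in (4.2). □
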